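\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}

\title{On Computing the Critical Point to Which\\ Gradient Descent Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a coercive polynomial, gradient flow and gradient descent with backtracking line search always converge to a critical point. We prove two unconditional negative results on approximating this limit, where the dynamics are taken in exact arithmetic. First, for every rational sufficient-decrease parameter in $(0,\frac12)$, we construct one coercive quartic with exactly three critical points, two global minimizers and a nondegenerate saddle point, for which it is undecidable which of them backtracking gradient descent converges to from a given rational starting point. By contrast, the limit is computable whenever it is a local minimizer. Second, we consider gradient flow, and gradient descent with any nonsummable stepsizes of at most $\frac1{10}$. For every fixed $\eta>0$, we show that it is EXPTIME-hard to get within distance $n^{1/2-\eta}$ of the limit on an $n$-variate coercive quartic, even when the limit is known to exist and to lie in $[-2,2]^n$. The same instances work for all starting points in a ball of radius $\frac1{100}$. Hence no polynomial-time (or even pseudo-polynomial-time) algorithm for this task exists, whether or not P $=$ NP.
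\end{abstract}

\section{Introduction}\label{sec:intro}

The standard guarantee for gradient descent on a nonconvex function is convergence to a \emph{critical point}, i.e., a zero of the gradient. For polynomials, this guarantee is particularly strong. By a theorem of \citet{loj}, the gradient flow of a coercive polynomial converges to a single critical point along a curve of finite length. \citet{ama} extended this convergence result to discrete descent methods, including the textbook method that selects its stepsize by backtracking \citep{armijo}. These dynamics do not cycle or escape to infinity, and each starting point determines one critical point.

Such theorems make it tempting to regard critical points as easy to approximate. \citet{ah} recently challenged this view with several NP-hardness results for explicitly given functions. They also drew attention to the difference between a point where the gradient is small and a point that is \emph{near} an exact critical point. Their NP-hardness results concern problems in which a suitable critical point may fail to exist. This leaves a natural line of defense for the optimistic view. When the polynomial is coercive, one can run gradient descent, which provably gets arbitrarily near a critical point. One may hope to recognize when it has done so, or to find its destination faster by other means. The identity of this destination also matters in its own right: when a model has several minimizers, the one selected by the training algorithm is the one that gets used.

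In this paper, we show that both hopes fail already for polynomials of degree four. Neither of our results relies on a complexity-theoretic assumption.

\subsection{Outline, contributions, and related literature}

Section~\ref{sec:prelim} contains the preliminaries. In Section~\ref{sec:undec}, we study backtracking gradient descent in exact arithmetic. Theorem~\ref{thm:undec} gives, for each rational sufficient-decrease parameter in $(0,\frac12)$, a fixed coercive quartic on which the limit is not a computable function of the rational starting point. This polynomial has three critical points, all nondegenerate and known in advance, and no spurious local minima. Corollary~\ref{cor:time} deduces that the number of iterations needed to approach a minimizer has no computable bound. Proposition~\ref{prop:min} shows that the limit is computable whenever it is a local minimizer.

In Section~\ref{sec:exp}, we remove both the line search and the reliance on special starting points. Theorem~\ref{thm:exp} shows that approximating the limit of gradient flow, or of gradient descent with nonsummable stepsizes of at most $\frac1{10}$, is EXPTIME-hard for coercive quartics. This holds for a whole ball of starting points, and for an approximation distance whose dependence on the dimension is essentially tight. Corollary~\ref{cor:exp} records the resulting unconditional lower bound on running time.

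We now review related work. Finding \emph{some} point that approximately satisfies the first-order conditions is CLS-complete over a box \citep{cls,qp}, and PLS-complete for bounded smooth functions without constraints \citep{hz}. \citet{kmn} carry CLS-hardness over to unconstrained quartics. The solutions of these problems can be verified in polynomial time, so the problems would be tractable if P $=$ NP. Predicting the output of a \emph{particular} algorithm is PSPACE-complete for the Lemke--Howson algorithm \citep{gps} and for the simplex method \citep{fs}. The closest result to ours is that of \citet{crw}, who show that online gradient descent, whose objective changes with each data point, can encode polynomial-space computations. We go beyond PSPACE with a single polynomial objective that never increases along the trajectory. \citet{du} show that gradient descent can need exponentially many iterations to pass a sequence of saddle points. Their result bounds the speed of that method, whereas ours apply to every algorithm that tries to predict it.

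Many analytic and polynomial dynamical systems can simulate Turing machines \citep{km,gcb}, and basins of attraction of analytic maps can be noncomputable \citep{gz}. Those systems are not descent methods, and their simulations keep unbounded numbers in the state. We are not aware of an earlier undecidability or EXPTIME-hardness result for the limit of a convergent gradient method on a polynomial.

Several of our ingredients have precedents. Simulating a discrete machine approximately, with error correction, is the theme of \citet{gcb}. Embedding a polynomial map in a gradient map by doubling the variables is familiar from work on the Jacobian conjecture \citep{meng}. Section~\ref{sec:exp} uses a Cantor-set encoding of a tape as in \citet{ss}, two alternating registers as in \citet{branicky}, and the principle of the parametron \citep{goto}, in which a clock lets a state collapse and regrow under a weak bias. Enforcing the gates of a circuit by squared penalties is standard; see \citet{qp} and, for chains that end in a quartic penalty, \citet{kmn}. Finally, \citet{ah} use repeated squaring to force points with exponentially many bits. We use it to provide exponentially many bits of memory.

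\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the 2-norm and its induced matrix norm, and $e_i$ for the coordinate vectors. A polynomial $p$ is \emph{coercive} if all of its sublevel sets are bounded. Its \emph{gradient flow} is the equation $\dot z=-\nabla p(z)$, and \emph{gradient descent} with stepsizes $h_k>0$ is the iteration $z_{k+1}=z_k-h_k\nabla p(z_k)$.

\begin{definition}[Backtracking gradient descent]
Let $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$ be rational. \emph{Backtracking gradient descent} takes $h_k$ to be the largest $h\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}\label{eq:armijo}
p\big(z_k-h\nabla p(z_k)\big)\le p(z_k)-\alpha h\|\nabla p(z_k)\|^2 .
\end{equation}
\end{definition}

We use the following known facts about a polynomial $p$. Near any point $z^*$, one has $\|\nabla p(z)\|\ge|p(z)-p(z^*)|^{1-1/j}$ for some integer $j\ge2$, and every bounded trajectory of the gradient flow converges to a critical point \citep{loj}. Moreover, every bounded gradient descent sequence whose steps satisfy \eqref{eq:armijo} for some fixed $\alpha>0$ converges \citep[Theorem~3.2]{ama}. If $\sum_kh_k=\infty$, the limit is clearly a critical point. Backtracking stepsizes are bounded away from zero on bounded sets. Thus backtracking gradient descent on a coercive polynomial always converges to a critical point.

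\begin{definition}[$\epsilon$-near limit]
An \emph{$\epsilon$-near limit} of a trajectory that converges to $z^*$ is a point $\bar z$ with $\|\bar z-z^*\|\le\epsilon$.
\end{definition}

For the methods above, an $\epsilon$-near limit is in particular an $\epsilon$-near critical point in the sense of \citet{ah}. Trajectories are always the exact mathematical ones. The algorithms that try to predict them are Turing machines, whose inputs and outputs are rational numbers written in binary. Such an algorithm is \emph{pseudo-polynomial-time} if its running time is polynomial in the number of coefficients and in the magnitudes of their numerators and denominators. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}(\ell)}$ on strings of length $\ell$. An \emph{arithmetic circuit} is a straight-line program with operations $+,-,\times$ and rational constants. Auxiliary symbols in Sections~\ref{sec:undec} and~\ref{sec:exp} are local to their section.

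\section{Undecidability of the Limit under Backtracking}\label{sec:undec}

\begin{theorem}\label{thm:undec}
Fix rational numbers $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. There exist an integer $n$ and a coercive $n$-variate quartic polynomial $p$ with rational coefficients such that
\begin{enumerate}[(i)]
\item the critical points of $p$ are a saddle point at the origin and two global minimizers at $\pm e_n$, and all three have nonsingular Hessians,
\item no algorithm takes as input $z_0\in\mathbb Q^n$ and returns a $\frac13$-near limit of backtracking gradient descent on $p$ started at $z_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{ah} observe that in fixed dimension, quantifier elimination makes the critical points of a polynomial easy to compute. In Theorem~\ref{thm:undec}, the polynomial itself is fixed and its critical points are given. Only the choice that gradient descent makes among them is undecidable.
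\end{remark}

In the proof, the iterates approach the saddle point with unit steps, while their low-order digits carry out a computation. If the computation halts, the line search rejects a unit step, and the shorter step that replaces it sends the iterates to a minimizer. A unit step is a polynomial map and cannot branch, so we first show that such a map suffices to simulate a machine.

\begin{lemma}\label{lem:pos}
There is a homogeneous quadratic map $Q:\R^d\to\R^d$ with integer coefficients for which the following is undecidable: given a nonzero $X_0\in\Z^d$, does some term of the sequence $X_{k+1}=Q(X_k)$ have a negative first coordinate?
\end{lemma}

\begin{proof}
Fix a two-counter machine for which halting from given initial counter values is undecidable \citep{minsky}. Add a third counter, initially zero. Before each original instruction, let the machine move each of the first two counters into the third and back, one unit at a time. Call these transfers together with the instruction a \emph{round}. Every counter is zero at some time in each round. A round that begins with counter sum $v$ lasts between $v$ and $O(v+1)$ steps and changes the sum by at most one. If the initial sum is $v_0$, the sum after $k$ steps is therefore at most $v_0+O(\sqrt k+1)$.

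Number the times by $N=N_0,N_0+1,\ldots$, where $N_0$ is a sufficiently large constant multiple of $v_0+1$. Then, for each $N>N_0$ up to the halting time and for each counter,
\begin{equation}\label{eq:fresh}
\text{at some time in $[N/2,N-1]$, either the run began or the counter was zero.}
\end{equation}

Let $q$ be the indicator vector of the state, let $c_1,c_2,c_3$ be the counters, and let $\zeta_i$ equal $1$ if $c_i=0$ and $0$ otherwise. One step has the form $q^+=A(q,\zeta)$, $c_i^+=(1-\zeta_i)c_i+B_i(q,\zeta)$, where $A$ and $B_i$ are polynomial with integer coefficients. From the same initial data, we run instead the rational recurrence
\[
\tilde\zeta_i=\frac1{1+N^3\tilde c_i^{\,4}},\qquad
\tilde q^+=A(\psi(\tilde q),\tilde\zeta),\qquad
\tilde c_i^+=(1-\tilde\zeta_i)\tilde c_i+B_i(\psi(\tilde q),\tilde\zeta),\qquad N^+=N+1,
\]
where $\psi(u)=3u^2-2u^3$ acts entrywise.

We claim that, up to the halting time, each entry of $(\tilde q,\tilde c)$ is within $N^{-3/2}$ of its true value. Suppose that this holds up to time $N$. Then $\psi(\tilde q)-q=O(N^{-3})$. If $c_i=0$, then $1-\tilde\zeta_i\le N^{-3}$. If $c_i\ge1$, then $\tilde c_i\ge\frac12$, so both $\tilde\zeta_i$ and $\tilde\zeta_i\tilde c_i$ are at most $16N^{-3}$. It follows that the next error in $\tilde q$ is $O(N^{-3})$. The next error in $\tilde c_i$ is $O(N^{-3})$ if $c_i=0$, and otherwise exceeds the current one by at most $O(N^{-3})$. By \eqref{eq:fresh}, all errors at time $N+1$ are $O(\sum_{j\ge N/2}j^{-3})=O(N^{-2})$. The constants depend only on the machine, so the claim follows for $N_0$ large. In particular, $1-2\tilde q_{\rm halt}$ is negative at some time if and only if the machine halts.

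Let $Y=(1-2\tilde q_{\rm halt},1,\tilde q,\tilde c,N)$. Multiply the recurrence by its positive common denominator, and homogenize using the second coordinate of $Y$. This gives a homogeneous map $\Pi$ with integer coefficients, of degree $2^j$ for some $j\ge2$, that sends $Y$ to a positive multiple of $Y^+$.

To reduce the degree, take $j$ blocks of coordinates, with block $i\in\{0,\ldots,j-1\}$ indexed by the monomials of degree $2^i$ in $Y$. Each monomial of block $i+1$ is a product of two monomials of block $i$, and each entry of $\Pi$ is a quadratic form in the monomials of block $j-1$. Let $Q$ use these expressions to compute block $i+1$ from block $i$, and block $0$ from block $j-1$. Let $X_0$ contain the initial $Y$ in block $0$ and zeros elsewhere. Then block $0$ of $X_k$ equals $\Pi^{k/j}(Y)$ if $j$ divides $k$, and vanishes otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
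Let $\alpha_\pm=\frac12\pm\alpha$. Choose a rational $\mu\in[\frac12,1)$ with $\alpha_+\mu^4>\alpha_-$, and let $\delta=(1-\mu)/2\le\frac14$. Let $Q$ be as in Lemma~\ref{lem:pos}. For $a=(\tau,\tau',\xi)\in\R\times\R\times\R^d$, define
\[
H(a)=\big(0,\ \mu^2\tau^2,\ Q(\xi-\tau'e_1)+\mu^2\tau^2e_1\big),\qquad F(a)=(\mu\tau,0,0)+H(a).
\]
The map $H$ is homogeneous quadratic. For a large integer $K\ge\delta^{-2}$, let
\begin{align*}
P(a,b)&=\tfrac12\|a\|^2+\tfrac12\|b\|^2-\mu a_1b_1-b^TH(a)-a^TH(b)+K\|a\|^2\|b\|^2,\\
W(r,s,w)&=\tfrac12r^2+\tfrac12s^2-(\mu+w)rs+Kr^2s^2+\tfrac14w^4-\tfrac12\delta^2w^2,\\
p&=P(a,b)+\tfrac12(1-\mu)\|u\|^2+\tfrac12(1-\mu^2)\|v\|^2+W(r,s,w),
\end{align*}
where $a,b\in\R^{d+2}$, $u,v\in\R^4$, and $w$ is the last variable. We prove the theorem with minimizers at $\pm\delta e_n$ and with $\delta/3$ in place of $\frac13$. This suffices, since replacing $p(z)$ by $p(\delta z)/\delta^2$ rescales the trajectories and leaves the stepsizes unchanged.

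\medskip\noindent\emph{The critical points.}
Choose an integer $C\ge1$ with $\|H(a)\|\le C\|a\|^2$ and $\|Q(x)\|\le C\|x\|^2$. For $K$ large,
\begin{align*}
(a,b)^T\nabla P(a,b)&\ge(1-\mu)(\|a\|^2+\|b\|^2)-3C\|a\|\|b\|(\|a\|+\|b\|)+4K\|a\|^2\|b\|^2\\
&\ge\delta(\|a\|^2+\|b\|^2).
\end{align*}
Hence $P$ is coercive and has the origin as its only critical point. The polynomial $W$ is coercive because $|wrs|\le Kr^2s^2+w^2/(4K)$. With $g=\mu+w-2Krs$, its gradient is
\begin{equation}\label{eq:gradW}
\nabla W=(r-gs,\ s-gr,\ w^3-\delta^2w-rs).
\end{equation}
At a critical point with $(r,s)\ne0$, we would have $g=\pm1$, and $rs$ would have the sign of $g$. This gives $|w|\ge2\delta+2K|rs|$ and so $|w^3-\delta^2w|\ge3\delta^2|w|>|rs|$, a contradiction. The critical points of $p$ are thus $0$ and $\pm\delta e_n$. Since $0<\mu\pm\delta<1$, the Hessian is positive definite at $\pm\delta e_n$. At the origin, it is nonsingular with one negative eigenvalue. As $p(\delta e_n)=p(-\delta e_n)$, this proves $(i)$.

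\medskip\noindent\emph{The starting point.}
Fix a rational $\tau_0\in(0,1)$ so small that
\begin{equation}\label{eq:tau}
2C\tau_0^2+C^2\tau_0^4\le\alpha_-,\qquad 2K\tau_0^2\le\mu,\qquad \tau_0^2\le6\delta^3 .
\end{equation}
Given an instance $X_0$ of Lemma~\ref{lem:pos}, choose an integer $M\ge C\|X_0\|$ and a rational $\varepsilon>0$ with $\varepsilon M^2<\tau_0^2\mu^2$. Define
\[
\tau_k=\mu^k\tau_0,\qquad x_k=\varepsilon^{2^k}X_k,\qquad a^{(k)}=(\tau_k,\ \tau_k^2,\ x_k+\tau_k^2e_1).
\]
Then $x_{k+1}=Q(x_k)$ and $a^{(k+1)}=F(a^{(k)})$. By induction, $C\|X_k\|\le M^{2^k}$. Consequently,
\begin{equation}\label{eq:xsmall}
\|x_k\|\le\tau_0^2\qquad\text{and}\qquad\|x_k\|^2\le\varepsilon^{2^k}(\varepsilon M^2)^{2^k}<\varepsilon^{2^k}\tau_k^2 .
\end{equation}
We start at $(a,b)=(a^{(0)},0)$, $(r,s,w)=(\tau_0,0,0)$, and $(u,v)=(u_0,v_0)$, with $u_0,v_0$ chosen below. We prove that $(i')$ all stepsizes equal $1$ if and only if no $X_k$ has a negative first coordinate, and in this case the limit is $0$; and $(ii')$ if some stepsize is smaller than $1$, the limit is $\delta e_n$. Together with Lemma~\ref{lem:pos}, these two claims give $(ii)$.

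\medskip\noindent\emph{Proof of $(i')$.}
We have $P(a,0)=\frac12\|a\|^2$ and $\nabla P(a,0)=(a,-F(a))$. A unit step therefore sends $(a,0)$ to $(0,F(a))$ and, by symmetry, $(0,b)$ to $(F(b),0)$. After $k$ unit steps, we thus have
\[
(a,b)=(a^{(k)},0),\qquad (r,s,w)=(\tau_k,0,0),\qquad u=\mu^ku_0,\qquad v=\mu^{2k}v_0,
\]
with $a,b$ and $r,s$ interchanged when $k$ is odd. These points converge to the origin.

Let $S_k$ be the right-hand side of \eqref{eq:armijo} minus its left-hand side, at this point and for $h=1$. The unit step is accepted exactly when $S_k\ge0$. Summing over the four terms of $p$,
\[
S_k=\alpha_-\|a^{(k)}\|^2-\alpha_+\|a^{(k+1)}\|^2+(\alpha_--\alpha_+\mu^2)\tau_k^2+\lambda(\mu)\mu^{2k}\|u_0\|^2+\lambda(\mu^2)\mu^{4k}\|v_0\|^2,
\]
where $\lambda(\theta)=(1-\theta)^2\big(\frac{1+\theta}2-\alpha\big)$ is positive on $(0,1)$. Also,
\[
\|a^{(k)}\|^2=\tau_k^2+2\tau_k^4+2\tau_k^2x_{k,1}+\|x_k\|^2 .
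\]
Every positive rational is a sum of four rational squares, so we can choose $u_0,v_0\in\mathbb Q^4$ with
\[
\lambda(\mu)\|u_0\|^2=2(\alpha_+\mu^2-\alpha_-)\tau_0^2,\qquad\lambda(\mu^2)\|v_0\|^2=2(\alpha_+\mu^4-\alpha_-)\tau_0^4 .
\]
All terms that do not involve $x_k$ or $x_{k+1}$ then cancel, and
\[
S_k=\alpha_-\big(2\tau_k^2x_{k,1}+\|x_k\|^2\big)-\alpha_+\big(2\tau_{k+1}^2x_{k+1,1}+\|x_{k+1}\|^2\big).
\]
By \eqref{eq:tau}, \eqref{eq:xsmall}, and $\|x_{k+1}\|\le C\|x_k\|^2$, the second product is at most $\alpha_-\|x_k\|^2$ in absolute value. Hence
\[
2\alpha_-\tau_k^2x_{k,1}\le S_k\le2\alpha_-\big(\tau_k^2x_{k,1}+\|x_k\|^2\big).
\]
If $X_{k,1}\ge0$, then $S_k\ge0$. Otherwise, integrality gives $x_{k,1}\le-\varepsilon^{2^k}$, and $S_k<0$ by \eqref{eq:xsmall}.

\medskip\noindent\emph{Proof of $(ii')$.}
By \eqref{eq:gradW}, a step of any size $h\in(0,1]$ gives
\[
r^+=(1-h)r+hgs,\qquad s^+=(1-h)s+hgr,\qquad w^+=w+h(\delta^2w-w^3+rs).
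\]
Consider the box $0\le r,s\le\tau_0$, $0\le w\le2\delta$, which contains the starting values. On this box, $0\le g\le1$, and $w^+$ is increasing in $w$ because $11\delta^2<1$. At $w=2\delta$, we have $w^+\le2\delta$ by \eqref{eq:tau}. For $w\le\delta$, we have $w^+\ge w$. The box is therefore invariant, and $w^+\ge\min\{w,\delta\}$ on it.

The first step with $h<1$ makes both $r$ and $s$ positive, and the step after it makes $w$ positive. From then on, $w$ stays above a positive constant. The limit is a critical point, so it must be $\delta e_n$.
\end{proof}

\begin{corollary}\label{cor:time}
For the polynomial and the method of Theorem~\ref{thm:undec}, consider the rational starting points from which the iterates converge to $e_n$. No computable function of the starting point bounds the number of iterations needed to come within distance $\frac12$ of $e_n$.
\end{corollary}

\begin{proof}
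For the starting points in the preceding proof, either the limit is $e_n$ or the last coordinate is always zero. Running as many iterations as the bound prescribes, in rational arithmetic, would tell the two cases apart.
\end{proof}

Our next result shows that a limit which is not a local minimizer is unavoidable in any theorem of this kind.

\begin{proposition}\label{prop:min}
There is an algorithm with the following property. Given a coercive polynomial $p$ with rational coefficients and rational $z_0,\alpha,\beta,\epsilon$, it either runs forever or returns an $\epsilon$-near limit of backtracking gradient descent. It halts whenever the limit is a local minimizer.
\end{proposition}

\begin{proof}
Enumerate all integers $k\ge0$ and $j\ge2$ and all rationals $\rho\in(0,\epsilon]$. Let $B$ be the closed ball of radius $2\rho$ around $z_k$. Return $z_k$ if there is a real $c$ such that
\begin{enumerate}[(a)]
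\item $p\ge c$ on $B$, and $(j/\alpha)(p(z_k)-c)^{1/j}\le\rho$,
\item $(p(z)-c)^{1-1/j}\le\|\nabla p(z)\|\le\rho$ for all $z\in B$ with $p(z)\le p(z_k)$.
\end{enumerate}
This test is decidable \citep{tarski}. Suppose that it succeeds, and that $z_i$ with $i\ge k$ is within $\rho$ of $z_k$. Then $z_{i+1}\in B$. By \eqref{eq:armijo}, (b), and concavity of the $j$-th root,
\[
\|z_{i+1}-z_i\|\le(j/\alpha)\big[(p(z_i)-c)^{1/j}-(p(z_{i+1})-c)^{1/j}\big].
\]
(Both sides vanish if $p(z_i)=c$.) By induction and (a), all later iterates stay within $\rho$ of $z_k$.

Now let the limit $z^*$ be a local minimizer, and let $c=p(z^*)$. Choose $j$ and $\rho$ so that $p\ge c$ and the {\L}ojasiewicz inequality hold within distance $4\rho$ of $z^*$. Within distance $3\rho$, every point with $p=c$ has zero gradient. By compactness, the test succeeds for large $k$.
\end{proof}

\section{Computational Complexity of the Limit under Small Steps}\label{sec:exp}

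The proof of Theorem~\ref{thm:undec} uses the comparison made by the line search, and it needs carefully chosen starting points. The next theorem has neither of these features.

\begin{theorem}\label{thm:exp}
Fix $\eta>0$ and a language $\mathcal L$ in EXPTIME. There is a polynomial-time algorithm that maps each string to a coercive $n$-variate quartic $p$ and a set $I\subseteq\{1,\ldots,n\}$ with the following properties. The polynomial $p$ is a sum of squares, and the numerators and denominators of its coefficients are bounded by a polynomial in $n$. From any $z_0$ with $\|z_0\|\le\frac1{100}$, run either gradient flow, or gradient descent with any stepsizes $h_k\in(0,\frac1{10}]$ such that $\sum_kh_k=\infty$. Then
\begin{enumerate}[(i)]
\item $p$ is nonincreasing along the trajectory, which converges to a critical point in $[-2,2]^n$,
\item for every $n^{1/2-\eta}$-near limit $\bar z$, the string is in $\mathcal L$ if and only if $\sum_{i\in I}\bar z_i>0$.
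\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $\eta>0$ and one of the methods in Theorem~\ref{thm:exp}, started at the origin. Let $\mathcal A$ be an algorithm that takes as input a coercive $n$-variate quartic and returns an $n^{1/2-\eta}$-near limit whenever the limit exists and lies in $[-2,2]^n$. Then $\mathcal A$ is not pseudo-polynomial-time. Moreover, for some $c>0$ depending only on $\eta$, it does not run in time $O(2^{\mathcal S^c})$ on inputs of size $\mathcal S$.
\end{corollary}

\begin{proof}
By the time hierarchy theorem \citep{hs}, some language in EXPTIME cannot be decided in time $O(4^\ell)$ on strings of length $\ell$. Apply Theorem~\ref{thm:exp} to this language. The resulting instances have size polynomial in $\ell$, even with numbers written in unary.
\end{proof}

\begin{remark}
The exponent $\frac12$ cannot be improved, since the origin is a $2\sqrt n$-near limit whenever the limit lies in $[-2,2]^n$.
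\end{remark}

The proof has two parts. We first simulate an exponentially long computation by the gradient flow of a polynomial in ten variables, which has a small circuit but exponential degree. We then show that gradient descent on a quartic follows this flow.

Fix a one-tape Turing machine for $\mathcal L$ with tape alphabet $\{0,1\}$. Given a string, choose $m$, polynomial in its length and larger than a suitable constant, so that the encoded string has at most $m$ bits and the machine halts within $2^m$ steps. Implied constants may depend on the machine, and $o(\cdot)$ refers to $m\to\infty$. We write $\tO(x)$ for a quantity of norm at most $2^{O(m)}x$. Set
\[
\varepsilon=2^{-4^m},\qquad K=2^{5m},\qquad r=2^{-5m},\qquad \nu=2^{m+6},\qquad a=\tfrac3{10}.
\]
These parameters satisfy
\begin{equation}\label{eq:scales}
\nu=o\big(\log(1/\varepsilon)\big),\qquad \log(1/\varepsilon)=o(K/\nu),\qquad \nu^2r^2K=o(1).
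\end{equation}

\subsection{Simulating a Turing machine by a gradient flow}

The variables are $y=(t,w,U,V)\in\R\times\R\times\R^4\times\R^4$. We call these four \emph{blocks} the clock, the output, and the two registers. The coordinates of a register are indexed by $0,\ldots,3$. Let $\cD$ be the set where every block has norm at most $2$, and let $y^\circ=(1,0,0,0)$. Let $a^*=a$ if the machine accepts, and $a^*=-a$ if it rejects. For $j=1,2$, define
\[
\cK_j=\big\{y:\ |t|\le\tfrac j{100},\ \ |w-a^*|\le\tfrac j{100},\ \ \|U\|,\|V\|\le(j+1)r\big\}.
\]
The reduction to degree four will slightly change the metric, so we allow for this now. For a smooth function $\gamma:[0,4]\to[0,\frac14]$, let $G_\gamma(y)$ be the block diagonal matrix with one block $I+\gamma(\|y_b\|^2)y_by_b^T$ for each block $y_b$ of $y$.

\begin{lemma}\label{lem:flow}
In time polynomial in $m$, one can construct an arithmetic circuit for a polynomial $F(y)$ such that
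\begin{enumerate}[(i)]
\item on $\cD$, we have $F\ge1$, and $F$ and its first two derivatives are $\tO(1)$,
\item for every $\gamma$ as above, the set $\cK_2$ is forward invariant under $\dot y=-G_\gamma(y)^{-1}\nabla F(y)$,
\item every solution of this equation that starts in $\cK_2$, or within distance $\frac1{10}$ of $y^\circ$, keeps the norm of each block below $\frac32$ and lies in $\cK_1$ at all times $s\ge20$.
\end{enumerate}
\end{lemma}

\begin{proof}
A register will store a configuration in its direction. The clock makes the two registers collapse in turn, and a collapsed register regrows in the direction of the next configuration.

\medskip\noindent\emph{One step of the machine.}
Label the states by integers, with $1$ for acceptance and $-1$ for rejection. Let each halting configuration be its own successor. Encode a configuration by $X=(1,q,L,R)$, where $q$ is the state, and $L$ and $R$ have the form $\sum_{i\ge1}2b_i3^{-i}$. The bits of $L$ are those to the left of the head, and the bits of $R$ are the remaining ones, both read outward. The successor is $X^+=M_jX$, where $M_j$ is one of finitely many rational matrices. The index $j$ is determined by $q$ and the leading bits of $L$ and $R$. It is thus determined by the signs of finitely many linear forms, namely $X_1-(i+\frac12)X_0$ for integers $i$, $X_2-\frac12X_0$, and $X_3-\frac12X_0$. Each form has absolute value at least $\frac16$ at every configuration. Scale the forms by a constant so that they are at most $1$ in absolute value on the ball of radius $2$.

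Let $S$ be the polynomial obtained by composing $u\mapsto(3u-u^3)/2$ with itself $O(m)$ times. This odd map preserves $[-1,1]$ and multiplies $u\in[0,\frac12]$ by at least $\frac{11}8$. On $[\frac12,1]$, it replaces the quantity $\frac32(1-u)$ by at most its square. We can therefore arrange that $|S(u)-\operatorname{sign}u|\le\varepsilon$ for $2^{-6m}\le|u|\le1$. Let $I_j$ be the product, over the linear forms $f$, of the factors $(1\pm S\circ f)/2$, with the signs that select $M_j$. Define
\[
N(U)=\|U\|^2\sum_jI_j(U)M_jU .
\]
For $\|U\|\le2$, we have $DN(U)=\tO(\|U\|^2)$. If $r/2\le\|U\|\le2r$ and the angle $\theta$ between $U$ and a configuration $X$ is below a small constant, then
\begin{equation}\label{eq:N}
\|N(U)\|=\Omega(r^3)\qquad\text{and}\qquad\angle\big(N(U),X^+\big)=O(\theta+\varepsilon).
\end{equation}

\medskip\noindent\emph{The polynomial.}
Let $T(t)=\cos(\nu\arccos(t/2))$. This Chebyshev polynomial is obtained from $t/2$ by $m+6$ applications of $u\mapsto2u^2-1$, and $|T'|\le\nu^2$ on $[-2,2]$. A \emph{beat} is an interval between consecutive zeros of $T$ in $[0.1,0.8]$. Its length is between $5/\nu$ and $7/\nu$. Choose a beat inside $[0.7,0.75]$ on which $T\le0$, and a rational $t_*$ with $O(m)$ bits in its middle third. With $X^{\rm in}$ the initial configuration, let
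\[
\chi(t)=\tfrac12+\tfrac12S\big((t-t_*)/4\big),\qquad \widehat N(t,U)=\chi(t)X^{\rm in}+(1-\chi(t))N(U).
\]
Outside the chosen beat, $\chi$ is within $\varepsilon$ of $1$ for $t>t_*$, and within $\varepsilon$ of $0$ for $t<t_*$. Finally, let $c_U=\frac12+T(t)$ and $c_V=\frac12-T(t)$, and define
\begin{align*}
F={}&2+\frac{t^2}2+\frac K4(w^2-a^2)^2+\frac K2t^2w^2+\frac K{4r^2}\big(\|U\|^4+\|V\|^4\big)-\frac K2\big(c_U\|U\|^2+c_V\|V\|^2\big)\\
&-\varepsilon\,U^TN(V)-\varepsilon\,V^T\widehat N(t,U)-\varepsilon^2w(U_1+V_1).
\end{align*}
The constant $\varepsilon$ is computed by repeated squaring, so the circuit has polynomial size. On $\cD$, the register terms in the first line sum to at least $-2Kr^2$, and the second line is $\tO(\varepsilon)$. The first two derivatives of $S$ on $[-1,1]$ are $\tO(1)$ by the chain rule. This gives $(i)$.

\medskip\noindent\emph{The equations of motion.}
The inverse of a block of $G_\gamma$ is $I-\mu_b\gamma y_by_b^T$, where $\mu_b=(1+\gamma\|y_b\|^2)^{-1}\in[\frac12,1]$. This inverse sends $y_b$ to $\mu_by_b$. With $\rho=\|V\|/r$, we get
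\begin{align}
\dot t&=-\mu_t\,t(1+Kw^2)+O\big(K\nu^2(\|U\|^2+\|V\|^2)\big)+\tO(\varepsilon),\label{eq:t}\\
\dot w&=\mu_wK(a^2-t^2-w^2)\,w+\mu_w\varepsilon^2(U_1+V_1),\label{eq:w}\\
\dot V&=\mu_VK(c_V-\rho^2)\,V+EV+\varepsilon g,\qquad g=\widehat N(t,U)+\varepsilon we_1,\label{eq:V}
\end{align}
where $E=\tO(\varepsilon)$ is a time-dependent matrix. It collects the term $\varepsilon DN(V)^TU$ and the effect of the metric on the terms of order $\varepsilon$. In particular, $\dot\rho=\mu_VK(c_V-\rho^2)\rho+\tO(\varepsilon)$. The register $U$ obeys the analogous equations, with $N(V)$ in place of $\widehat N(t,U)$.

On $\cK_2$, the last two terms of \eqref{eq:t} are $o(1)$ by \eqref{eq:scales}. The equations then show that $\cK_1$ and $\cK_2$ are forward invariant, and that a solution starting in $\cK_2$ enters $\cK_1$ before time $20$. It remains to treat a solution that starts within $\frac1{10}$ of $y^\circ$.

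\medskip\noindent\emph{Forgetting the starting point.}
While $\rho\ge2$, we have $\dot\rho\le-K\rho^3/4$. Hence $\rho\le2$ from time $1/K$ on, and the integral of $K\rho^2$ over the times with $\rho>2$ is at most $4\log(1/r)$. The same holds for $U$. So the last two terms of \eqref{eq:t} have absolute integral $o(1)$ over $[0,20]$, and they are $o(1)$ pointwise after time $1/K$. Thus $|t|\le1.2$ throughout. Also, $|w|\le0.31$ by \eqref{eq:w}.

While $t\ge\frac12$, equation \eqref{eq:w} gives $\frac d{ds}w^2\le-0.16Kw^2+\tO(\varepsilon)$, so that $\int Kw^2\,ds\le0.07$. At time $\frac1{100}$, we therefore have $t\ge0.9e^{-0.08}-o(1)>0.8$ and $|w|=o(1/K)$.

Call the period from time $\frac1{100}$ until the first time that $t=0.1$ or $|w|=1/K$ the \emph{regular period}. During it, $t$ decreases at a speed between two positive constants. By \eqref{eq:w}, it does not end while $t\ge a$.

\medskip\noindent\emph{One beat.}
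Consider a beat in the regular period on which $T\ge0$. On the other beats, the roles of $U$ and $V$ are exchanged. Since $c_U\ge\frac12$, the inequality $\|U\|\ge r/2$ persists through the beat if it holds at the beginning. In that case the direction of $U$ changes by only $\tO(\varepsilon)$.

Suppose that, throughout the beat, $\|g\|\ge2^{-O(m)}$ and $\angle(g,X)\le\theta\le\frac1{10}$ for some configuration $X$. We claim that at the end of the beat,
\begin{equation}\label{eq:write}
\|V\|\ge r/2\qquad\text{and}\qquad\angle(V,X)\le\theta+\tO(\varepsilon).
\end{equation}
The first coefficient in \eqref{eq:V} is a scalar. Variation of constants from any time $s_0$ thus gives
\begin{equation}\label{eq:duhamel}
V(s)=A(s)\Big[\Pi(s,s_0)V(s_0)+\varepsilon\int_{s_0}^s\frac{\Pi(s,s')g(s')}{A(s')}\,ds'\Big],
\end{equation}
where $A(s)=\exp\int_{s_0}^s\mu_VK(c_V-\rho^2)>0$, and $\Pi=I+\tO(\varepsilon)$ is the transition matrix of $E$. Let $s_0$ be the time at which $T$ reaches $\frac34$. For the next $\Omega(1/\nu)$ units of time, $c_V\le-\frac14$. By \eqref{eq:scales}, the integral of $1/A$ over this stretch exceeds $\varepsilon^{-2}$. From then on, the second term in the bracket has norm at least $2^{-O(m)}/\varepsilon$, while the first is $O(1)$. The second term lies in the convex cone of vectors whose angle with $X$ is at most $\theta+\tO(\varepsilon)$. This proves the angle bound for the rest of the beat.

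During the last $\Omega(1/\nu)$ units of time of the beat, $c_V\ge\frac38$. As $V$ and $g$ are nearly parallel, we then have $\dot\rho\ge K\rho/20+\varepsilon^2$ whenever $\rho\le\frac12$. So $\rho$ reaches $\frac12$ within time $O(\log(1/\varepsilon)/K)=o(1/\nu)$ and stays above it. This proves \eqref{eq:write}.

\medskip\noindent\emph{The computation.}
In the beat just before the one containing $t_*$, we have $g=X^{\rm in}+\tO(\varepsilon)$, whatever $U$ contains. Thus $V$ is loaded with the initial configuration. In the beat containing $t_*$, the register $V$ keeps its direction, so the values of $\chi$ there play no role. By \eqref{eq:N} and \eqref{eq:write}, this beat and each later one writes the next configuration into one register while the other keeps its direction. The angular errors satisfy $\theta_{i+1}\le O(\theta_i)+\tO(\varepsilon)$. There are fewer than $\nu$ beats, so all errors are at most $2^{O(\nu)}\varepsilon=o(1)$, which justifies the induction.

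The interval $[0.5,0.7]$ contains more than $2^m+2$ beats. So by the time $t=\frac12$, the halting configuration has been written into both registers. Suppose that it is accepting; the other case is the same with $w$ and $U_1+V_1$ negated. In each later beat, one register has norm at least $r/2$ and keeps its direction. The other remains in a narrow cone around the same configuration, by \eqref{eq:duhamel} with $s_0$ the beginning of the beat. Hence $U_1+V_1\ge\Omega(r)$ at all times of the regular period with $0.2\le t\le0.5$.

\medskip\noindent\emph{The output.}
As $t$ goes from $0.5$ to $0.35$, the coefficient of $w$ in \eqref{eq:w} is $-\Theta(K)$. The previous value of $w$ is damped by $e^{-\Omega(K)}$, and the forcing contributes at least $\Omega(\varepsilon^2r/K)$. So $w$ becomes positive, and it stays positive as long as the forcing does. If the regular period lasts until $t=0.25$, then $\dot w\ge\Omega(K)w+\Omega(\varepsilon^2r)$ from there on, and $w$ reaches $1/K$ before $t=0.2$. The regular period therefore ends with $w=+1/K$ and $t\le a$.

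Afterwards, $|t|\le a$ by \eqref{eq:t}, and so $\dot w\ge-K^{-2}-\varepsilon^2$ whenever $0\le w\le1/K$. Hence $w\ge1/(2K)$ up to time $20$. By \eqref{eq:t}, we have $|t|\le\frac1{100}$ from time $19$ on. Equation \eqref{eq:w} then brings $w$ into $[0.29,0.31]$ within time $O(K^{-1}\log K)$. The solution is in $\cK_1$ at time $20$, and it remains there.
\end{proof}

\subsection{Reduction to degree four}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $F$ be as in Lemma~\ref{lem:flow}. We build a quartic that has a narrow valley, with the graph of a circuit for $F$ along its floor.

\medskip\noindent\emph{The gates.}
We introduce variables $v=(v_1,\ldots,v_\ell)$ and equations $v_i=\Psi_i(y,v_1,\ldots,v_{i-1})$. Each $\Psi_i$ is a sum of at most four monomials of degree at most two, with coefficients $\pm1/C$, where $C=4000\ell$. Let $v=\varphi(y)$ be the solution of this triangular system. We refer to its entries as the \emph{exact values} of the gates. There are three groups of gates.

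The first group computes $1/C$ and then applies $x\mapsto x^2/C$ a total of $m^2$ times. Its last gate $v_\sigma$ has a constant exact value $\sigma\le2^{-2^{m^2}}$.

The second group computes a multiple of $F$. By carrying numerators and denominators separately, we obtain a program of polynomial length that computes a positive integer multiple of $F$ from $y$ and $1$, using only $+,-,\times$. We simulate it in layers. Each layer holds all values computed so far, including $1$, multiplied by a common positive factor. The first layer consists of $v_\sigma/C$ and the $v_\sigma y_i/C$. If $x_1$ is the gate that holds $1$ in some layer, the next layer consists of a copy $x_ix_1/C$ of each gate $x_i$, and of one new gate $x_ix_j/C$ or $(x_i\pm x_j)x_1/C$. On $\cD$, the exact values in this group and their gradients have norm at most $\sigma$. The output gate $v_F$ has exact value $cF(y)$, where $C^{-2^{\mathrm{poly}(m)}}\le c\le\sigma$. Let $\kappa=\sigma c$.

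The third group contains one chain for each block $y_b$. It computes $\|y_b\|^2/C$ and then repeatedly applies $x\mapsto x^2/C$. Polynomially many repetitions make the exact value of its last gate $v_b$ at most $\kappa$ on $\cD$. The bounds involved are powers of $C$ whose exponents do not depend on $C$. So the number $\ell=\mathrm{poly}(m)$ of gates can be fixed before $C$ is.

The exact values in a chain of the third group are functions of $\|y_b\|^2$. Hence, on $\cD$,
\begin{equation}\label{eq:metric}
G(y):=I+D\varphi(y)^TD\varphi(y)=G_\gamma(y)+\tO(\sigma),
\end{equation}
for a polynomial $\gamma$ with $0\le\gamma\le8/C^2$ and $\gamma'=O(1)$ on $[0,4]$.

\medskip\noindent\emph{The quartic.}
Let $z=(y,v)$, $R(z)=v-\Psi(y,v)$, and
\[
p(z)=\tfrac12\|R(z)\|^2+\tfrac12\|\omega(v)\|^2,\qquad\omega(v)=\big(v_\sigma v_F,\ (v_b^2)_b\big)\in\R^5 .
\]
This polynomial is coercive. Indeed, a bound on $p$ bounds $R$ and the $v_b$. Going backward along the four chains then bounds $y$, and going forward through all gates bounds $v$.

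Let $\cZ=\{z:y\in\cD,\ \|v\|\le1\}$. On this convex set, $\Psi$ and its first two derivatives have norm at most $10^{-3}$, and $\|\nabla^2p\|\le10$. A step of size $h\le\frac1{10}$ within $\cZ$ therefore satisfies
\begin{equation}\label{eq:descent}
p(z_{k+1})\le p(z_k)-\tfrac h2\|\nabla p(z_k)\|^2 .
\end{equation}
Moreover, $e:=v-\varphi(y)$ satisfies $\|e\|\le1.01\|R\|$ on $\cZ$.

Start gradient descent within distance $\frac1{100}$ of $(y^\circ,0)$. We prove that $(i')$ it reaches an iterate with $p=\tO(\kappa^2)$ and $\|y-y^\circ\|\le\frac1{10}$, and $(ii')$ from any iterate with $p=\tO(\kappa^2)$, the variables $y$ follow the flow of Lemma~\ref{lem:flow}. In both arguments, the estimates keep $\|v\|\le0.02$, $\|\nabla p\|\le0.02$, and the blocks of $y$ below $1.6$ in norm. So the iterates remain in $\cZ$ by induction.

\medskip\noindent\emph{Proof of $(i')$.}
Let $B=\max_\cD F=\tO(1)$. When $\|R\|\le0.015$, the six variables that occur in $\omega$ are at most $\frac1{50}$ in absolute value. Comparing them with their exact values gives
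\[
\|\omega\|\le2\kappa B+\tfrac1{10}\|R\|,\qquad\|D\omega\|\le\tfrac1{10}.
\]
Initially $\|R\|\le0.011$, so $p\le10^{-4}$. As long as $\|R\|\ge4\kappa B$, we have $\|\omega\|\le0.6\|R\|$, and hence
\[
\|\nabla p\|\ge\|\nabla_vp\|\ge0.99\|R\|-\tfrac1{10}\|\omega\|\ge\tfrac12\sqrt p .
\]
Together with \eqref{eq:descent}, this yields
\[
p(z_{k+1})\le(1-h_k/8)\,p(z_k),\qquad\|z_{k+1}-z_k\|\le8\big(\sqrt{p(z_k)}-\sqrt{p(z_{k+1})}\big).
\]
Thus $\|R\|<4\kappa B$ occurs by the time $\sum h_k=O(\log(1/\kappa))$, after a path of length at most $0.08$. At that iterate $p\le11\kappa^2B^2$, which proves $(i')$.

\medskip\noindent\emph{Proof of $(ii')$.}
From now on $p\le11\kappa^2B^2$, so $R$, $e$, and $\nabla p$ are all $\tO(\kappa)$. We measure time by $s=\kappa^2\sum h_k$, and write $\Delta$ for the increment in one step. Over any window of duration at most $21$, the Cauchy--Schwarz inequality and \eqref{eq:descent} give
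\begin{equation}\label{eq:length}
\sum_k\|\Delta z_k\|\le\Big(\sum_kh_k\Big)^{1/2}\Big(\sum_kh_k\|\nabla p(z_k)\|^2\Big)^{1/2}=\tO(1).
\end{equation}

Let $J(z)=(I-D_v\Psi)^{-1}D_y\Psi$. It has Lipschitz constant $O(1)$ on $\cZ$, and $J(y,\varphi(y))=D\varphi(y)$. Since $D_yR+(D_vR)J=0$, the term $\frac12\|R\|^2$ contributes nothing to $\nabla_yp+J^T\nabla_vp$. Therefore,
\[
\Delta y+J^T\Delta v=-h\,J^TD\omega^T\omega .
\]
We evaluate the right-hand side. The row of $J$ for $v_\sigma$ is zero, because the first group of gates does not involve $y$. The row for $v_F$ is $c\nabla F+\tO(\kappa)=c(\nabla F+\tO(\sigma))$. Also, $v_F=c(F+\tO(\sigma))$, $v_\sigma=\sigma(1+\tO(c))$, and $v_b=\tO(\kappa)$. Hence
\[
J^TD\omega^T\omega=v_\sigma^2v_F\cdot c\big(\nabla F+\tO(\sigma)\big)+\tO(\kappa^3)=\kappa^2\big(F\nabla F+\tO(\sigma)\big).
\]
On the left-hand side, substitute $J=D\varphi+\tO(\kappa)$ and $\Delta v=D\varphi\,\Delta y+\Delta e+O(\|\Delta y\|^2)$. After multiplying by $G^{-1}$ and using \eqref{eq:metric}, we obtain
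\[
\Delta y=-h\kappa^2\big(G_\gamma^{-1}F\nabla F+\tO(\sigma)\big)-G^{-1}D\varphi^T\Delta e+\tO(\kappa\|\Delta z\|),
\]
where all functions are evaluated at the current iterate.

Sum this identity over an initial segment of the window. By \eqref{eq:length}, the last terms add up to $\tO(\kappa)$. So do the terms involving $\Delta e$, by summation by parts, since $e=\tO(\kappa)$ and $G^{-1}D\varphi^T$ has Lipschitz constant $O(1)$. Up to a total error $\tO(\sigma)$, the points $y_k$ thus follow Euler's method, with steps at most $\kappa^2$, for
\begin{equation}\label{eq:slow}
\dot y=-F(y)\,G_\gamma(y)^{-1}\nabla F(y).
\end{equation}
This vector field and its Lipschitz constant are $2^{O(m)}$ on $\cD$. By Gr\"onwall's inequality, throughout the window, $y_k$ is within $\sigma\exp(2^{O(m)})=o(r)$ of the solution of \eqref{eq:slow} with the same initial value, provided that the blocks of this solution stay below $\frac32$ in norm. This proves $(ii')$.

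\medskip\noindent\emph{The limit.}
Since $F\ge1$, the solutions of \eqref{eq:slow} trace the curves of Lemma~\ref{lem:flow} at least as fast. So parts $(ii)$ and $(iii)$ of that lemma apply to them. By $(i')$ and $(ii')$, the first iterate that comes at least $20$ time units after the one in $(i')$ has $y$ within $o(r)$ of $\cK_1$, hence in $\cK_2$. We can restart $(ii')$ from this iterate, and repeat indefinitely. All later iterates have $y$ within $o(r)$ of $\cK_2$.

The sequence is bounded and satisfies \eqref{eq:descent}. By Section~\ref{sec:prelim}, it converges to a critical point. There, $w\ge\frac14$ if the machine accepts, and $w\le-\frac14$ if it rejects.

Our bound on the value of $\sum h_k$ at which the iterates become trapped does not depend on the stepsizes. Letting a constant stepsize tend to zero shows that the gradient flow is trapped in the same closed neighborhood of $\cK_2$. It also converges, and the same conclusion holds for it.

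Finally, translate $(y^\circ,0)$ to the origin, and let $n_0$ be the number of variables. Take the sum of $j=(5n_0)^{\lceil1/\eta\rceil}$ copies of the resulting polynomial in disjoint variables, so that $n=jn_0$. Let $I$ index the copies of $w$. The coefficients have polynomially bounded numerators and denominators. Each copy starts within $\frac1{100}$ of the origin and evolves independently, so the limit lies in $[-2,2]^n$. Its coordinates in $I$ sum to at least $j/4$ if the machine accepts, and to at most $-j/4$ otherwise. Moving a distance $n^{1/2-\eta}$ changes this sum by at most $\sqrt j\,n^{1/2-\eta}=j\sqrt{n_0}\,n^{-\eta}<j/4$. This completes the proof.
\end{proof}

\subsubsection*{Discussion around Theorems~\ref{thm:undec} and~\ref{thm:exp}.}
When a polynomial of fixed degree has a critical point in $[-2,2]^n$, one can get near \emph{some} critical point in polynomial space, by bisection and the decision procedure of \citet{canny}. Theorem~\ref{thm:exp} shows that getting near the one selected by gradient descent takes more than polynomial space, unless PSPACE $=$ EXPTIME. Under the same proviso, no implementation of gradient descent that works with polynomially many bits can always return an $n^{1/2-\eta}$-near limit of the exact method, however long it runs. The obstacle is not sensitivity to the starting point, since an entire ball of starting points gives the same answer.

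Both theorems describe exact dynamics on worst-case instances. They make no claim about typical instances, or about where a rounded implementation ends up. We also do not know whether the limit of gradient flow on a coercive polynomial is computable. Theorem~\ref{thm:undec} does not settle this question, because its proof depends on the line search.

\end{document}
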